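\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Cl}{C_{\mathrm{lin}}}
\DeclareMathOperator{\rank}{rank}

\title{Sparse Random Groupcast Index Coding --\\ An Unbounded Gain of Vector over Scalar Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple groupcast index coding is studied when each destination desires one message and has at most $\Delta$ interferers. An MDS code achieves rate $1/(\Delta+1)$ per message. If the interference sets form no cycle of length at most four, vector linear codes are shown to achieve rate $c_\epsilon(\log\Delta)^{1-\epsilon}/\Delta$ for every $\epsilon\in(0,1)$, however many destinations there are. If distinct interference sets merely share at most one message, the same holds with exponent $1/15$. For a random problem with fixed $\Delta$, $M\to\infty$ messages and $M^{1+\gamma}$ destinations, these two bounds hold with high probability for $0<\gamma<1/3$ and $0<\gamma<1$ respectively, with constants depending also on $\gamma$. Over any given field, scalar linear codes and time sharing among linear codes of length at most $M^{\gamma/4}$ achieve only $1/(\Delta+1)+o(1)$ on the same problem. They are therefore not order optimal in $\Delta$. The new codes come from finite covers of a negatively curved complex. We do not bound their length or determine the order of the capacity.
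\end{abstract}

\section{Introduction}

Index coding \cite{BK,BBJK} asks how fast a single broadcast link can serve destinations that already hold some of the messages. The capacity is known for several structured families \cite{MCJ,Jafar,YSJG}, while comparing it with a threshold is undecidable in general \cite{Undec}. This makes it natural to ask about a typical network. Maleki, Cadambe and Jafar \cite{MCJ}, who developed the interference alignment view of the problem, proposed studying the order optimality of alignment techniques on random graphs. We take up this question in their multiple groupcast setting, where a message may be desired by many destinations.

\subsection{Sparse Groupcast Networks}

Suppose that each destination has antidotes for all messages except the one it desires and $\Delta$ others. In the corresponding wireless network, each receiver hears one desired and $\Delta$ interfering transmitters. The simplest scheme sends the messages along vectors in general position in $\Delta+1$ dimensions. Every destination then decodes all that it hears, and no interference is aligned. To do better, one must align the interference at all destinations at once. This is demanding when the destinations far outnumber the messages and choose their interferers at random.

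\subsection{Equations and Variables}

Each destination imposes polynomial equations on the precoding matrices. When there are many destinations, the equations greatly outnumber the variables. Symbol extension multiplies both numbers by the same factor, so the count suggests that alignment is infeasible at every block length.

We show that this prediction is right for short codes and wrong for long ones. In our random model, linear codes up to a polynomial length gain essentially nothing from alignment. Longer linear codes gain a factor that tends to infinity with $\Delta$. The reason is that the alignment conditions can be arranged as relations in a group, and a group with many more relations than generators can still have many finite quotients. We obtain the quotients from Wise's theorem on quasiconvex hierarchies \cite{Wise}.

The separation needs many destinations per message. It does not settle the corresponding question for unicast random graphs.

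\section{Groupcast Index Coding -- Problem Formulation}

There are $M$ independent messages and $K$ destinations. Destination $k$ desires message $m_k$ and has an \emph{interference set} $I_k\not\ni m_k$. It knows every message outside $I_k\cup\{m_k\}$ as an antidote. Throughout, $|I_k|\le\Delta$ and $\Delta\ge2$. The family of distinct interference sets is denoted by $\I$. The capacity $C$ is the supremum of the rates that all messages can achieve simultaneously over a bottleneck link of unit capacity, as in \cite{MCJ}.

\medskip\noindent{\it Notation:} $[q]=\{1,\dots,q\}$, and logarithms are natural. An event holds \emph{with high probability} if its probability tends to one as $M\to\infty$.

\begin{definition}[Linear Scheme]
A linear scheme of length $n$ and rate $L/n$ over a field $\F$ consists of precoders $\bV_j\in\F^{n\times L}$ and combiners $\bU_k$ such that
\[
\bU_k\bV_j=0\quad(j\in I_k),\qquad \rank(\bU_k\bV_{m_k})=L .
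\]
It is \emph{scalar} if $L=1$. The supremum of the rates is $\Cl(\F)$.
\end{definition}

For finite $\F$ we have $C\ge\Cl(\F)$. A scheme over $\mathbb C$ achieves the same number of degrees of freedom in the wireless network, provided the channel coefficients stay constant over the block. The transmitters need not know their values \cite{Jafar}.

\begin{definition}[$n$-Block Scheme]
A linear scheme is an \emph{$n$-block scheme} if its channel uses can be partitioned into blocks of size at most $n$, with a subspace $\mathcal V_{j,b}$ of each block $b$ assigned to each message $j$, such that the columns of $\bV_j$ lie in $\bigoplus_b\mathcal V_{j,b}$ and $\bU_k$ annihilates $\mathcal V_{j,b}$ for all $b$ and all $j\in I_k$.
\end{definition}

This class contains every linear scheme of length at most $n$. It also allows time sharing among short schemes that each serve only some destinations, with an outer code across the blocks.

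\begin{definition}[Girth]\label{def:girth}
A \emph{cycle of length $\ell\ge2$} consists of distinct sets $I^1,\dots,I^\ell\in\I$ and distinct messages $j_1,\dots,j_\ell$ with $j_i\in I^i\cap I^{i+1}$, indices modulo $\ell$. The \emph{girth} of $\I$ is the least length of a cycle, or infinity if there is none.
\end{definition}

Girth at least 3 means that distinct interference sets share at most one message. The desired messages play no part in this definition.

\begin{definition}[Random Groupcast Problem]
The problem $\mathsf{G}(M,\Delta,\gamma)$ has $K=\lfloor M^{1+\gamma}\rfloor$ independent destinations. Destination $k$ picks a uniform set $J_k$ of $\Delta+1$ messages and a uniform $m_k\in J_k$, and sets $I_k=J_k\setminus\{m_k\}$.
\end{definition}

We use time sharing in the following form.

\begin{lemma}\label{lem:share}
Let $\F$ be finite or $\mathbb C$. Suppose a random experiment with finitely many outcomes produces a length $n$ and matrices $\bV_j$ with $n$ rows and $\bU_I$ with $n$ columns, over a finite extension of $\F$, such that $\bU_I\bV_j=0$ whenever $j\in I\in\I$. Then
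\[
\Cl(\F)\ \ge\ R:=\min_k\ \mathbb E\big[\rank(\bU_{I_k}\bV_{m_k})/n\big].
\]
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. Repeat each outcome so that its share of the channel uses is close to its probability. This gives block diagonal matrices of some total length $n'$ for which all the desired ranks are at least an integer $L\ge(R-\epsilon)n'$. Multiply each $\bV_j$ on the right by a generic matrix with $L$ columns. All desired products then have rank $L$. For finite $\F$, suitable matrices exist over a finite extension. A scheme over a finite extension is a scheme over $\F$ of the same rate.
\end{proof}

\section{Interference Alignment as a Covering Problem}

Two examples show where the gain comes from. In both, the messages are divided into \emph{tiers}, and each destination has one interferer from each tier.

\subsection{Example 1: Four Interferers on a Square}

Take four blocks of $r$ channel uses, indexed modulo 4. A message $j$ of tier $a$ sends $\mathbf x_j\in\F^r$ in block $a$ and $-\bP_j\mathbf x_j$ in block $a+1$, where $\bP_j$ is a permutation matrix. Interferers $j_1,\dots,j_4$ occupy only $3r$ dimensions if
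\begin{equation}\label{eq:square}
\bP_{j_4}\bP_{j_3}\bP_{j_2}\bP_{j_1}=\mathbf I .
\end{equation}
After these dimensions are removed, a desired message $m$ of tier 1 is seen through $\bP_{j_1}-\bP_m$. This matrix has rank close to $r$ if all cycles of $\bP_{j_1}^{-1}\bP_m$ are long. We would then obtain a rate close to $1/4$ instead of $1/5$.

Draw the blocks as four vertices and the messages as edges, and attach a square along each interference set. A solution of all the equations (\ref{eq:square}) is an $r$-sheeted cover of this complex. We need a finite cover in which certain other loops do not close. If the girth is large, the complex is negatively curved and such a cover exists, regardless of the number of squares.

\subsection{Example 2: Twelve Interferers on a Cube}

Place eight blocks at the vertices of a cube and twelve tiers on its edges. If the permutations are consistent around every face, twelve interferers occupy $7r$ of the $8r$ dimensions. The rate approaches $1/8$ instead of $1/13$. In higher dimensions the ratio of edges to vertices grows logarithmically.

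Without tiers, the messages must be placed at random, and some interferers of a destination will collide. The destination will discard the blocks involved. We will give each message more than two blocks so that these losses do not spread far.

\section{Background and Results}

\subsection{Networks without Short Cycles}

The MDS rate $1/(\Delta+1)$ goes back to Birk and Kol \cite{BK} and underlies partition multicast \cite{TDN}. It cannot be improved in general: if $m_k=k$ and $I_k=[k-1]$ for $k\le\Delta+1$, the acyclic outer bound \cite{BBJK} matches it. For undirected unicast interference graphs of maximum degree $\Delta$ and girth at least 5, Kim's coloring theorem \cite{Kim} gives a rate of order $\log\Delta/\Delta$. Coloring needs a bound on the number of conflicts of each message, and a groupcast problem has no such bound. Our first result recovers almost the same rate without it.

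\begin{theorem}\label{thm:girth}
Let $\F$ be a finite field or $\mathbb C$. Suppose each destination desires one message and has at most $\Delta$ interferers.
\begin{enumerate}
\item For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that if $\I$ has girth at least 5, then
\[
\Cl(\F)\ge c_\epsilon\,\frac{(\log\Delta)^{1-\epsilon}}{\Delta}.
\]
\item There is an absolute constant $c>0$ such that if $\I$ has girth at least 3, then
\[
\Cl(\F)\ge c\,\frac{(\log\Delta)^{1/15}}{\Delta}.
\]
\end{enumerate}
\end{theorem}

For tiered problems the full logarithm is obtained, with an explicit constant.

\begin{theorem}\label{thm:tier}
Let $\F$ be a finite field or $\mathbb C$, and let $\nu\ge1$ be an integer. Suppose the messages are divided into at most $\nu2^{\nu-1}$ tiers, each interference set contains at most one message of each tier, and $\I$ has girth at least 5. Then $\Cl(\F)\ge2^{-\nu}$.
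\end{theorem}

Under these hypotheses, 4, 12, 32 and 80 tiers allow the rates $1/4$, $1/8$, $1/16$ and $1/32$. Both theorems are proved in Section \ref{sec:girth}.

\subsection{Random Networks}

Work on random index coding has concentrated on scalar linear codes. Following Haviv and Langberg \cite{HL}, Golovnev, Regev and Weinstein \cite{GRW} showed that the minrank of a random graph of constant density has the order of its clique cover number. Alon et al.\ \cite{ABGMM} extended this to arbitrary fields. Vector codes are known to beat scalar codes on designed instances \cite{AHLSW,BC}. To our knowledge, no unbounded gain was known for a problem with independent, uniformly random destinations.

\begin{theorem}\label{thm:random}
Fix $\Delta\ge2$, $\gamma,\epsilon\in(0,1)$, and a field $\F$ that is finite or $\mathbb C$ and may depend on $M$. With high probability, $\mathsf G(M,\Delta,\gamma)$ has the following properties.
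\begin{enumerate}
\item Every scalar linear scheme and every $M^{\gamma/4}$-block scheme over $\F$ has rate at most $\frac1{\Delta+1}+M^{-\gamma/10}$.
\item $\Cl(\F)\ge c_\gamma(\log\Delta)^{1/15}/\Delta$.
\item If $\gamma<1/3$, then $\Cl(\F)\ge c_{\gamma,\epsilon}(\log\Delta)^{1-\epsilon}/\Delta$.
\end{enumerate}
The positive constants depend only on their subscripts.
\end{theorem}

Thus scalar linear coding, fractional coloring and partition multicast all miss the capacity of this model by a factor that is unbounded in $\Delta$. The proof is in Section \ref{sec:random}.

A related phenomenon, which motivated this work, was found by Applebaum and Arkis \cite{AA} for conditional disclosure of secrets. There, very long secrets evade lower bounds that hold for short linear schemes.

\subsection{From Supports to Precoders}\label{sec:pattern}

All the achievability results follow from one statement: a suitable choice of the \emph{supports} of the precoders and combiners guarantees that aligning coefficients exist after symbol extension.

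Let $q\in\{2,3\}$, and index $N=q^\nu$ blocks by the words in $\Omega=[q]^\nu$. A \emph{fork} is a set of at least two words that share a prefix $p$ and have pairwise different letters in the next position. We call $p$ its \emph{root}. The root is the longest common prefix of any two words of the fork.

\begin{definition}[Pattern]
A pattern consists of a set $S_j\subseteq\Omega$ for each message $j$, a set $T_I\subseteq\Omega$ for each $I\in\I$, and a partition of $S_j\cap T_I$ into forks for each $j\in I$. The intersection may be empty. Forks belonging to different pairs $(I,j)$ are regarded as different. Let $H_I$ be the bipartite graph joining each word of $T_I$ to the forks of $I$ that contain it. The pattern is \emph{$\sigma$-separated} if, in every $H_I$, different forks with the same root are at distance at least $\sigma$.
\end{definition}

Message $j$ transmits in the blocks $S_j$, and a destination with interference set $I$ listens in the blocks $T_I$. Each interferer will cancel itself within each of its forks.

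\begin{theorem}\label{thm:pattern}
Let $\F$ be $\mathbb C$ or a finite field with more than two elements. Let $h\ge1$ be an integer and $(g,\sigma)\in\{(5,4),(3,8)\}$. Suppose $\I$ has girth at least $g$ and a $\sigma$-separated pattern on $N$ words. Then for some $r$ there are $\bV_j\in\F^{Nr\times r}$ and $\bU_I\in\F^{r\times Nr}$ with the following properties.
\begin{itemize}
\item[] {\bf Property 1:} $\bU_I\bV_j=0$ if $j\in I$.
\item[] {\bf Property 2:} If $j\notin I$ and $b=|S_j\cap T_I|\ge1$, then $\rank(\bU_I\bV_j)\ge r/b$. If $b=2$, the rank is also at least $(1-1/h)r$.
\end{itemize}
\end{theorem}

Turning group relations into linear dependencies is the idea behind Dowling geometries \cite{Dowling}, which K\"uhne and Yashfe \cite{KY} used for undecidability results on subspace arrangements. Here the dependencies are prescribed by the network, and the task is to choose a group with enough finite quotients.

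\section{Proof of Theorem \ref{thm:pattern}: From Supports to Precoders}

We use three known results. The \emph{link} of a vertex in a triangle complex is a metric graph. It has a vertex for each edge at that vertex and an edge for each corner there, with length equal to the angle of the corner.

\begin{fact}[{\cite[Chapters II.1, II.4, II.5 and III.$\Gamma$]{BH}}]\label{f:cat}
Let a finite connected complex be built from segments and geodesic triangles of the hyperbolic plane, glued isometrically along faces. If every cycle in every link has length at least $2\pi$, then the universal cover is a CAT$(-1)$ space. In particular it is contractible, and the fundamental group is torsion-free and hyperbolic. In the universal cover:
\begin{itemize}
\item the angle between two edges at a vertex is the minimum of $\pi$ and their distance in the link;
\item an edge path with all angles equal to $\pi$ is a geodesic;
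\item the angles of a geodesic triangle sum to at most $\pi$.
\end{itemize}
\end{fact}

The next two facts concern \emph{virtually compact special} groups. Beyond these facts, we only need that finitely generated free groups belong to this class.

\begin{fact}[{Wise \cite[Theorem 13.3]{Wise}; see also \cite{AGM}}]\label{f:wise}
Let a hyperbolic group $G$ be the fundamental group of a finite graph of groups. If the edge groups are quasiconvex in $G$ and the vertex groups are virtually compact special, then $G$ is virtually compact special.
\end{fact}

\begin{fact}[\cite{HW,Schreve,MZ}]\label{f:good}
A virtually compact special group $G$ is residually finite and cohomologically good. Thus any finite set of nonidentity elements is avoided by a normal subgroup of finite index. Also, for a finite abelian group $\mu$, each class in $H^2(G;\mu)$ restricts to zero on some subgroup of finite index.
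\end{fact}

\subsection{The Alignment Complex}

Define a complex $X$ whose vertices are the words $a$, the messages $j$ and the sets $I$. It has an edge $Ia$ for each $a\in T_I$ and an edge $aj$ for each $a\in S_j$. Each fork $f$ of $(I,j)$ gives an edge from $I$ to $j$, also called $f$. For each $a\in f$, attach a triangle $(f,a)$ with sides $Ia$, $aj$ and $f$. Give it the angles
\[
\pi/2\ \text{ at } j,\qquad \pi/g\ \text{ at } a,\qquad \pi/\sigma\ \text{ at } I .
\]
These sum to less than $\pi$, so they determine a hyperbolic triangle.

\begin{lemma}\label{lem:link}
Fact \ref{f:cat} applies to each component of each subcomplex of $X$.
\end{lemma}
\begin{proof}
It suffices to check the links in $X$. The link of $j$ is a simple bipartite graph between words and forks, so its cycles have at least 4 edges. For $j\in I$, a word lies in at most one fork of $(I,j)$. The link of $a$ is therefore a subgraph of the incidence graph between messages and interference sets, and its cycles have at least $2g$ edges.

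The link of $I$ is $H_I$. On a cycle of $H_I$, choose a fork $f$ whose root $p$ is shortest. Its two neighbors on the cycle have prefixes $pi$ and $pi'$ for letters $i\ne i'$. Hence another fork $f'$ on the cycle joins a word with prefix $pi$ to a word without that prefix. The root of $f'$ is a prefix of $p$, so it equals $p$ by minimality. By separation, the cycle has at least $2\sigma$ edges.
\end{proof}

\begin{lemma}\label{lem:special}
Each component of $X$ has a virtually compact special fundamental group.
\end{lemma}
\begin{proof}
For a prefix $p$, let $X_p$ be the subcomplex consisting of
\begin{itemize}
\item all message and set vertices;
\item the words with prefix $p$, with their edges;
\item the forks whose roots have prefix $p$, with their triangles.
\end{itemize}
We prove the claim for $X_p$ by downward induction on $|p|$. The empty prefix gives $X$. If $|p|=\nu$, then $X_p$ is a graph and the claim holds.

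Let $|p|<\nu$. Let $B$ be the graph formed by all message and set vertices and the forks with root exactly $p$. For $i\in[q]$, let $Y_i$ be the union of $X_{pi}$, $B$, and the triangles $(f,a)$ for which $f$ has root $p$ and $a$ has prefix $pi$. Then
\begin{equation}\label{eq:split}
X_p=Y_1\cup\dots\cup Y_q,\qquad Y_i\cap Y_{i'}=B\quad(i\ne i').
\end{equation}

A fork with root $p$ contains at most one word with prefix $pi$. So each edge of $B$ lies in at most one triangle of $Y_i$. Collapsing these triangles through their edges in $B$ leaves $X_{pi}$ with some extra edges. The fundamental group of a component of $Y_i$ is thus a free product of a free group and fundamental groups of components of $X_{pi}$. It is virtually compact special by induction, Lemma \ref{lem:link}, and Fact \ref{f:wise} with trivial edge groups.

Two edges of $B$ at a message vertex have link distance at least $2\cdot\pi/2$. At a set vertex they have link distance at least $\sigma\cdot\pi/\sigma$, because they have the same root. Hence every non-backtracking path in $B$ lifts to a geodesic in the universal cover of its component of $X_p$. The universal cover of each component of $B$ therefore embeds isometrically, so its fundamental group injects as a quasiconvex subgroup. It then also injects into the fundamental group of the corresponding component of each $Y_i$.

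By van Kampen's theorem, (\ref{eq:split}) presents the fundamental group of each component of $X_p$ as a finite graph of groups. The vertex groups come from the components of $B$ and of the $Y_i$, and the edge groups come from the components of $B$. Lemma \ref{lem:link} and Fact \ref{f:wise} complete the induction.
\end{proof}

\begin{lemma}\label{lem:loop}
If $j\notin I$ and $a,a'\in S_j\cap T_I$ are distinct, then the loop $I,a,j,a',I$ is not null-homotopic in $X$.
\end{lemma}
\begin{proof}
Otherwise it lifts to a closed loop in the universal cover. The angle at $j$ is $\pi$, so the lift is a geodesic triangle with corners over $I$, $a$ and $a'$. In the link of $a$, the vertices $I$ and $j$ are nonadjacent and lie on opposite sides of a bipartite graph. The angle at $a$ is therefore at least $3\pi/g>\pi/2$. The same holds at $a'$, contradicting Fact \ref{f:cat}.
\end{proof}

\subsection{Achievability}

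Let $\mu$ be the group $\F^*$ if $\F$ is finite, and the group of sixth roots of unity if $\F=\mathbb C$. Choose $c(f,a)\in\mu$ for each triangle so that
\begin{equation}\label{eq:zero}
\sum_{a\in f}c(f,a)=0\qquad\text{for every fork } f .
\end{equation}
For two words use $1,-1$. For three words use the cube roots of unity over $\mathbb C$, and $1,x,-1-x$ with $x\ne0,-1$ over a finite field.

Since $X$ is two-dimensional, $c$ is a 2-cocycle. A component of $X$ with fundamental group $G$ has a contractible universal cover, so $c$ defines a class in $H^2(G;\mu)$. Each loop in Lemma \ref{lem:loop} has infinite order, since $G$ is torsion-free. By Lemma \ref{lem:special} and Fact \ref{f:good}, there is a normal subgroup of finite index on which this class vanishes and which avoids the first $h$ powers of all these loops.

Take the corresponding cover of each component, and use disjoint copies to make all the degrees equal to some $r$. Call the result $\tilde X$. On $\tilde X$ the cocycle $c$ is a coboundary. That is, there is a function $\phi$ from the edges of $\tilde X$ to $\mu$ such that every lift of every triangle $(f,a)$ satisfies
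\begin{equation}\label{eq:cob}
\phi(\tilde I\tilde a)\,\phi(\tilde a\tilde\jmath)=c(f,a)\,\phi(\tilde f).
\end{equation}

Index the $Nr$ channel uses by the lifted words. Give $\bV_j$ one column for each lift $\tilde\jmath$, with entry $\phi(\tilde a\tilde\jmath)$ at each adjacent $\tilde a$ and zeros elsewhere. Similarly, give $\bU_I$ one row for each lift $\tilde I$, with entries $\phi(\tilde I\tilde a)$. Row $\tilde I$ of $\bU_I\bV_j$ is then computed as follows. For each $a\in S_j\cap T_I$, lift the path $I,a,j$ starting at $\tilde I$, and add the product of its two labels to the column where it ends.

Suppose $j\in I$. The paths through the words of one fork $f$ all end at the endpoint of the lift $\tilde f$ at $\tilde I$. By (\ref{eq:cob}) and (\ref{eq:zero}), they contribute $\phi(\tilde f)\sum_{a\in f}c(f,a)=0$. This proves Property 1.

Suppose $j\notin I$. By the choice of cover, the $b$ paths end at different vertices. So $\bU_I\bV_j$ is a sum of $b$ invertible monomial matrices with disjoint supports. Every row and every column has $b$ nonzero entries. A set of rows spanning the row space must cover every column, so the rank is at least $r/b$. If $b=2$, write the matrix as $\bP+\bP'$. Every cycle of the permutation underlying $\bP^{-1}\bP'$ has length greater than $h$, and each cycle contributes at most one dimension to the kernel. This proves Property 2. \qed

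\section{Proof of Theorems \ref{thm:girth} and \ref{thm:tier}: Networks without Short Cycles}\label{sec:girth}

\subsection{Tiered Networks}

Let $\Omega=[2]^\nu$, and assign the tiers to distinct edges of this hypercube. Let $S_j$ be the edge assigned to the tier of $j$, and let $T_I=\Omega$. Each edge is a fork. Two forks of $I$ with the same root are distinct parallel edges, so they are disjoint and at distance at least 4 in $H_I$. Theorem \ref{thm:pattern} and Lemma \ref{lem:share} give $\Cl(\F)\ge(1-1/h)2^{-\nu}$ for every $h$. For $\F_2$, here and below, apply Theorem \ref{thm:pattern} over $\F_4$. This proves Theorem \ref{thm:tier}. \qed

\subsection{A Template for General Networks}

We prove both parts of Theorem \ref{thm:girth} together. For part 1, let $\kappa=1$ and fix an integer $t\ge1$. For part 2, let $\kappa=3$ and $t=1$. For a large integer $d$, put
\[
s=3^t,\qquad D=10s^2d,\qquad \Lambda=10\kappa t^2(s^2d)^\kappa,\qquad \nu=4\Lambda,\qquad \Omega=[3]^\nu,\qquad N=3^\nu .
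\]

A \emph{grid} with \emph{levels} $\ell_1<\dots<\ell_t$ in $[\Lambda]$ is a family of $s$ words $a(x)$, $x\in[3]^t$, of the following form. The letter of $a(x)$ in position $\ell_i$ is $x_i$. The letter in any other position $\ell$ depends only on the $x_i$ with $\ell_i<\ell$. A \emph{line in direction $i$} is obtained by varying $x_i$ alone. It is a fork whose root has length $\ell_i-1$, and the lines in each direction partition the grid.

\begin{lemma}\label{lem:template}
For all large $d$ there is a family $\mathcal Q$ of grids, with $dN/2\le|\mathcal Q|\le dN$, whose intersection graph $\Gamma$ satisfies:
\begin{itemize}
\item[(i)] every degree is at most $D$;
\item[(ii)] distinct grids at distance at most $\kappa$ have no common level;
\item[(iii)] any $m\le2\nu$ grids cover at least $(s-3/2)m$ words.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $dN$ grids independently, each with a uniform set of levels and independent uniform free letters. Given its levels, a grid contains a specified word with probability $s/N$, and so meets a specified grid with probability at most $s^2/N$. The expected degree of a grid is therefore at most $D/10$. The expected number of paths of length at most $\kappa$ from it to a grid sharing one of its levels is at most $\kappa(s^2d)^\kappa t^2/\Lambda=1/10$. Delete every grid that violates (i) or (ii). The expected deleted fraction is at most $1/5$, so at least half remain with probability at least $3/5$.

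For (iii), expose the $sm$ words of $m$ specified grids one at a time. Their suffixes of length $3\Lambda$ are independent and uniform. Each word therefore repeats an earlier one with conditional probability at most $smN^{-3/4}$. A violation needs more than $3m/2$ repetitions, so the probability of any violation is at most
\[
\sum_{m=1}^{2\nu}(dN)^m\,2^{sm}\,(smN^{-3/4})^{3m/2}
\le\sum_{m\ge1}\Big(d\,2^s(2s\nu)^{3/2}N^{-1/8}\Big)^m .
\]
This tends to zero as $d\to\infty$.
\end{proof}

\subsection{Placement and Collisions}

Assume $dN\le\Delta$, and let $\rho=(20D)^{-4/(t+4)}$. Place each message independently on at most one grid, choosing each grid with probability $\rho/\Delta$. Let $S_j$ be the grid of message $j$, or the empty set if $j$ is not placed.

Fix $I\in\I$. A grid is \emph{occupied} if it holds a member of $I$, and \emph{overloaded} if it holds more than $t$ members. First declare all overloaded grids \emph{lost}. Then, in a fixed order and for as long as possible, declare lost any further occupied grid with at least two words in lost grids. Let $T_I$ be the set of words in no lost grid.

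A member of $I$ on a lost grid has $S_j\cap T_I=\emptyset$. An occupied grid that is not lost holds at most $t$ members and has at most one word outside $T_I$. Assign its members different directions. Partition $S_j\cap T_I$ by the lines in the direction assigned to $j$. Each line keeps at least two words, so this defines a pattern.

The pattern is $(2\kappa+2)$-separated. Indeed, two forks with the same root use the same level. If they come from one grid, then $t>1$, so $\kappa=1$, and they lie on parallel lines and are at distance at least 4. If they come from different grids, these grids are at distance greater than $\kappa$ in $\Gamma$ by (ii). A path of length $2i$ between forks gives a walk of length at most $i$ in $\Gamma$, which proves the claim.

It remains to show that few words are discarded. The intermediate-size step below is the one used by Aizenman and Lebowitz \cite{AL} for bootstrap percolation.

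\begin{lemma}\label{lem:cascade}
For each $I\in\I$ and each $Q\in\mathcal Q$, $\Pr[Q\subseteq T_I]\ge1/2$.
\end{lemma}
\begin{proof}
Give each lost grid $P$ a witness set $W(P)$. If $P$ is overloaded, let $W(P)=\{P\}$. Otherwise let
\[
W(P)=\{P\}\cup W(P')\cup W(P''),
\]
where $P'$ and $P''$, possibly equal, were lost earlier and together contain two words of $P$. A witness is connected in $\Gamma$ and consists of occupied grids. Each member that is not overloaded has two words in earlier members. So a witness with $m$ members, $z$ of them overloaded, covers at most $sm-2(m-z)$ words. If $m\le2\nu$, then (iii) gives $z\ge m/4$.

By a union bound over the members of $I$, the probability that $m$ specified grids are occupied and $z$ specified ones among them are overloaded is at most $\rho^{m+tz}$. In a graph of maximum degree $D$, a vertex lies in at most $(eD)^{m-1}$ connected sets of size $m$ \cite{BCKL}. Hence, for $m\le2\nu$,
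\begin{equation}\label{eq:witness}
\Pr\big[P\text{ is lost and }|W(P)|=m\big]\le(eD)^{m-1}\,2^m\rho^{m(1+t/4)}\le\frac{3^{-m}}{eD}.
\end{equation}

The probability that some witness has size between $\nu$ and $2\nu$ is thus at most $dN\cdot\frac32\cdot3^{-\nu}/(eD)<0.01$. If there is no such witness, every witness has size less than $\nu$. This follows by induction, since two witnesses of size less than $\nu$ produce one of size less than $2\nu$.

At most $D+1$ grids meet $Q$. Summing (\ref{eq:witness}) over them and over $m<\nu$ gives
\[
\Pr[Q\not\subseteq T_I]\le0.01+\frac{D+1}{2eD}<\frac12 .\qedhere
\]
\end{proof}

\subsection{Achievable Rate}

Since $m_k\notin I_k$, the placement of $m_k$ is independent of $T_{I_k}$. By Lemma \ref{lem:cascade}, it is placed on a grid inside $T_{I_k}$ with probability at least $dN\rho/(4\Delta)$. Apply Theorem \ref{thm:pattern} to every placement, with $(g,\sigma)=(5,4)$ if $\kappa=1$ and $(g,\sigma)=(3,8)$ if $\kappa=3$. On the event just described, destination $k$ obtains rank at least $r/s$ in $Nr$ channel uses. Lemma \ref{lem:share} gives
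\[
\Cl(\F)\ge\frac{d\rho}{4s\Delta}=c_t\,\frac{d^{\,t/(t+4)}}{\Delta},
\]
where $c_t>0$ depends only on $t$.

Choose the largest $d$ with $dN\le\Delta$. Since $\log N$ is a constant multiple of $d^\kappa$, this $d$ has order $(\log\Delta)^{1/\kappa}$ for large $\Delta$. For part 1, take $t$ with $t/(t+4)\ge1-\epsilon$. For part 2, the exponent is $\frac13\cdot\frac15$. The finitely many remaining values of $\Delta$ are covered by the MDS rate after decreasing the constant. This proves Theorem \ref{thm:girth}. \qed

\section{Proof of Theorem \ref{thm:random}: Random Networks}\label{sec:random}

In this section, constants implied by $O(\cdot)$ may depend on $\Delta$ and $\gamma$.

\subsection{Achievability}

Let $g=3$ for part 2 and $g=5$ for part 3. Then $\eta=1-\gamma(g-2)>0$. Put $h=\lceil2/\eta\rceil$. Define cycles as in Definition \ref{def:girth}, with distinct destinations in place of distinct sets. Join two destinations if they lie on a common cycle of length less than $g$. We claim that, with high probability, every component of this graph has at most $1+(g-2)h$ destinations.

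In a larger component, start with a set $Z$ of one destination and enlarge it $h$ times as follows. Some short cycle meets both $Z$ and its complement. Add to $Z$ a maximal run of consecutive destinations of this cycle outside $Z$. The run consists of destinations $k_1,\dots,k_i$, with $1\le i\le g-2$, and distinct messages $j_0,\dots,j_i$ such that $j_{\ell-1},j_\ell\in I_{k_\ell}$. Both $j_0$ and $j_i$ belong to interference sets of $Z$.

Given the interference sets of $Z$, the expected number of such runs is at most
\[
\sum_{i=1}^{g-2}(\Delta|Z|)^2\,K^iM^{i-1}(\Delta/M)^{2i}=O(M^{-\eta}).
\]
The expected number of sequences of $h$ enlargements is therefore $O(KM^{-\eta h})=o(1)$. This proves the claim.

Divide the destinations into at most $1+(g-2)h$ classes, with at most one destination of each component in any class. The interference sets of each class have girth at least $g$. Serve the classes one after another by Theorem \ref{thm:girth}. The number of classes does not depend on $\Delta$, so parts 2 and 3 follow.

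\subsection{Outer Bound}

We count zero patterns, as in \cite{ABGMM}. Over any field, $m$ polynomials of degree at most $\delta$ in $v$ variables have at most $\binom{m\delta+v}{v}\le(1+m\delta)^v$ zero patterns \cite{RBG}.

Condition on the sets $J_1,\dots,J_K$. The desired messages remain independent and uniform in these sets. Let $n\le M^{\gamma/4}$. For subspaces $\mathcal V_1,\dots,\mathcal V_M$ of $\F^n$ and $j\in J_k$, put
\[
u_k(j)=\dim\sum_{i\in J_k}\mathcal V_i-\dim\sum_{i\in J_k\setminus\{j\}}\mathcal V_i .
\]
When the subspaces of $J_k$ are added in any order, $\mathcal V_j$ increases the dimension by at least $u_k(j)$. Hence $\sum_{j\in J_k}u_k(j)\le n$. For a fixed array $u$, Hoeffding's inequality shows that
\begin{equation}\label{eq:avg}
\frac1K\sum_{k=1}^K u_k(m_k)\le n\Big(\frac1{\Delta+1}+M^{-\gamma/10}\Big)
\end{equation}
fails with probability at most $\exp(-2KM^{-\gamma/5})$.

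Write each $\mathcal V_j$ as the column space of an $n\times n$ matrix, using $Mn^2$ variables in all. The array $u$ is determined by which minors vanish in the $K$ matrices of size $n\times(\Delta+1)n$ associated with the sets $J_k$. There are at most $K2^{(\Delta+2)n}$ such minors, each of degree at most $n$. The number of possible arrays is therefore at most
\[
\big(1+Kn2^{(\Delta+2)n}\big)^{Mn^2}=\exp\big(O(M^{1+3\gamma/4})\big).
\]
Since $KM^{-\gamma/5}$ has order $M^{1+4\gamma/5}$, with high probability (\ref{eq:avg}) holds for all $n\le M^{\gamma/4}$ and all choices of subspaces.

In an $M^{\gamma/4}$-block scheme, $L=\rank(\bU_k\bV_{m_k})$ is at most the sum of $u_k(m_k)$ over the blocks. Averaging over $k$ and applying (\ref{eq:avg}) to each block gives the stated rate bound. A scalar scheme of rate above $1/(\Delta+1)$ has length at most $\Delta$, so it is such a block scheme for large $M$. This proves part 1. \qed

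\section{Conclusion}

In sparse random groupcast networks, alignment offers an unbounded gain that no short linear code can reach. The schemes work over every finite field and over $\mathbb C$, so they also give degrees of freedom for blind wireless networks with constant channels. Three questions remain.

The first is the true order of the capacity of $\mathsf G(M,\Delta,\gamma)$. We have no matching outer bound, and our patterns have a natural limit. In a separated pattern, the forks of $I$ through one word have different roots, so there are at most $\log_2N$ of them.

The second is whether vector codes give an unbounded gain on unicast random graphs. There, coloring already gains a logarithmic factor over MDS coding, so a construction beyond this limit would be needed.

The third is the block length. Theorem \ref{thm:random} shows that the gain requires length at least a power of $M$, while our proof only shows that a suitable finite cover exists.

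\end{document}
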